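\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\spand}{\circledast}
\newcommand{\Star}{\mathsf{Star}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\card}[1]{\mathsf{card}^{#1}}
\newcommand{\RLtwo}{\mathsf{RL}^2}

\title{On Eliminating Spatial Conjunction of \\ Depth-One Formulas by Adding Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuncak and Rinard proved that, in first-order logic with counting,
the spatial conjunction of two formulas of quantifier depth at most
one is effectively equivalent to a disjunction of counting stars.

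We give a short, self-contained proof. We describe a split of a
structure by a table that counts elements according to their types
in both halves at once. The table decides both conjuncts, and
adding up its entries gives the counting star that says such a
split exists.

It follows that two-variable logic with counting stays decidable
under spatial conjunctions of depth at most one with at most one
free variable. The original statement of this consequence has no
bound on free variables. We show that with two free variables the
logic is undecidable.
\end{abstract}

\noindent\textbf{Keywords:} Spatial Conjunction, Counting Stars,
Separation Logic, Two-Variable Logic with Counting, Role Logic

\tableofcontents

\section{Introduction}

In \cite{KR}, Kuncak and Rinard describe records by formulas about
the neighborhood of an object, and concatenate records using the
spatial conjunction $\spand$ of separation logic \cite{IO,Rey}. The
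formula $F_1 \spand F_2$ says that the tuples of a structure can be
divided between a model of $F_1$ and a model of $F_2$. Their main
theorem removes $\spand$ when $F_1$ and $F_2$ are first-order
formulas with counting that have no nested quantifiers. This paper
gives a simpler proof of that theorem.

\paragraph{The original proof.}
The proof in \cite[Section 7]{KR} brings $F_1$ and $F_2$ separately
into a normal form, a disjunction of counting stars. It must then
work out how the elements counted by one star can coincide with
those counted by the other. To do so it adds two marker predicates,
translates each star into a spatial conjunction of elementary
formulas, and proves six rewrite rules sound and complete. The
argument takes ten lemmas and propositions.

\paragraph{Counting both halves at once.}
The question of which elements coincide does not arise if we
classify each element by the \emph{pair} of its types in the two
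halves. A table of the sizes of these classes, cut off at the
largest threshold in $F_1$ and $F_2$, decides both formulas. A
structure has a split with a given table exactly when its elements
of each type can be divided into parts of the prescribed sizes, and
that is a matter of adding the sizes. The proof consists of these
two observations. It needs no normal form for $F_1$ and $F_2$, no
new predicates, no rewriting, and no outside result. Adding sizes
in order to forget a distinction is an old device from monadic
logic \cite{Sko,Beh}; see Section~\ref{sec:related}.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the elimination theorem for formulas of depth at
  most one, with equality and any number of free variables, over
  finite and infinite domains (Theorem~\ref{thm:main}).
\item We deduce that the particular disjunction computed by the
  rules of \cite{KR} is correct, which is the form that the theorem
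  takes there (Corollary~\ref{cor:rules}).
\item We correct the application to two-variable logic with
  counting. Spatial conjunctions of depth at most one preserve
  decidability if they have at most one free variable, as records
  do (Corollary~\ref{cor:dec}). With two free variables they do not
  (Proposition~\ref{prop:undec}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:logic} fixes the logic, and Section~\ref{sec:elim}
gives the construction. Section~\ref{sec:remarks} treats
decidability, Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:concl} concludes. The Appendix proves the
statements of Section~\ref{sec:elim} in full.

\section{Counting Logic with Spatial Conjunction}
\label{sec:logic}

Fix a finite language of unary predicates $A$ and binary predicates
$f$. Formulas are built from $\true$, $A(u)$, $f(u,v)$ and $u=v$
using boolean connectives, the connective $\spand$, and counting
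quantifiers $\exists^{\geq j}u$. The number $j \geq 0$ is the
\emph{threshold} of the quantifier. We treat $\exists$, $\forall$
and $\exists^{=j}$ as the usual abbreviations. The \emph{depth} of
a formula is the largest number of nested quantifiers in it. A
formula is \emph{flat} if it has depth at most one and does not
contain $\spand$.

An \emph{environment} $e$ consists of a nonempty domain, an
assignment of elements to variables, and a set of \emph{facts}
$A(d)$ and $f(d,d')$ about elements of the domain. A \emph{split}
of $e$ is a pair $(e_1,e_2)$ of environments with the same domain
and assignment as $e$, such that the facts of $e$ are the disjoint
union of the facts of $e_1$ and those of $e_2$. As in \cite{KR},
\[
  e \models F_1 \spand F_2 \quad\text{iff}\quad
  e_1 \models F_1 \text{ and } e_2 \models F_2
  \text{ for some split } (e_1,e_2) \text{ of } e.
\]
The other constructs have their standard meaning. Two formulas are
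\emph{equivalent} if they hold in the same environments.

\section{Eliminating Spatial Conjunction}
\label{sec:elim}

\paragraph{Approach.}
We sort all splits into finitely many classes, each described by a
table. We show that having a split in a given class is expressed by
a single counting star, and that the class of a split determines
whether it is a witness for $F_1 \spand F_2$.

\subsection{Types, Counts, and Stars}

Fix distinct variables $x,x_1,\ldots,x_n$, where $n \geq 0$. An
environment is \emph{proper} if $x_1,\ldots,x_n$ have distinct
values. These values are its \emph{named} elements, and the others
are \emph{unnamed}.

An \emph{atom} is a formula $A(u)$ or $f(u,v)$ with
$u,v \in \{x,x_1,\ldots,x_n\}$. A \emph{core} is a set of atoms
that do not contain $x$, and a \emph{type} is a set of atoms that
do. The core of a proper environment consists of the atoms without
$x$ that are true in it. The type of an unnamed element $d$
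consists of the atoms with $x$ that are true when $x$ denotes $d$.
For a core $K$, let $\langle K\rangle$ be the conjunction of
literals saying that the environment is proper and has core $K$.
For a type $T$, let $\langle T\rangle$ be the conjunction of
literals saying that $x$ is unnamed and has type $T$.

A \emph{count} is a symbol $m$ or $m^+$, where $m \geq 0$ is an
integer. A set \emph{has count} $m$ if it has exactly $m$ elements,
and has count $m^+$ if it has at least $m$. Accordingly,
$\exists^{m}$ means $\exists^{=m}$ and $\exists^{m^+}$ means
$\exists^{\geq m}$. To add counts, add their numbers and keep a
plus if some summand has one; thus $1+2^+=3^+$. Then
\begin{equation}\label{eq:sum}
  \begin{array}{c}
  \text{a set has count } c_1+\cdots+c_r \text{ iff}\\
  \text{it is a disjoint union of sets with counts } c_1,\ldots,c_r.
  \end{array}
\end{equation}
Indeed, sizes add under disjoint union. Conversely, we can take out
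the required number of elements for each part, and put any that
remain into a part whose count has a plus.

\begin{definition}[Counting Star]
For a core $K$ and a function $\gamma$ from types to counts, let
\[
  \Star(K,\gamma) \ \equiv\ \langle K\rangle \land
  \bigwedge_T \exists^{\gamma(T)}x.\,\langle T\rangle,
\]
omitting the trivially true conjuncts with $\gamma(T)=0^+$. A
\emph{counting star} is a formula $E \land \Star(K,\gamma)$, where
$E$ is a possibly empty conjunction that equates each of some
further variables with one of $x_1,\ldots,x_n$.
\end{definition}

The definition in \cite{KR} takes all counts of a star from one set
$\{0,\ldots,p-1,p^+\}$. Our stars are finite disjunctions of such
stars for any large enough $p$: replace each $m^+$ by the
alternatives $m,\ldots,p-1,p^+$.

\subsection{Tables of Splits}

Let $(e_1,e_2)$ be a split of a proper environment. For disjoint
types $T_1$ and $T_2$, the \emph{cell} $(T_1,T_2)$ is the set of
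unnamed elements that have type $T_1$ in $e_1$ and type $T_2$ in
$e_2$. Every unnamed element lies in exactly one cell.

\begin{definition}[Table]
A \emph{table} $\tau=(K_1,K_2,M)$ consists of two disjoint cores
and a count $M(T_1,T_2)$ for each pair of disjoint types. A split
$(e_1,e_2)$ of a proper environment \emph{fits} $\tau$ if each
$e_i$ has core $K_i$ and each cell $(T_1,T_2)$ has count
$M(T_1,T_2)$. The \emph{star of $\tau$} is
\[
  C_\tau \equiv \Star(K_1 \cup K_2,\gamma),
  \qquad\text{where}\qquad
  \gamma(T)=\sum_{T_1 \uplus T_2=T} M(T_1,T_2).
\]
A \emph{$k$-table} is a table with all entries in
$\{0,\ldots,k-1,k^+\}$.
\end{definition}

The types of different unnamed elements concern different facts, so
each element can divide its type independently of the others.
Together with (\ref{eq:sum}), this gives the first lemma.

\begin{lemma}\label{lem:star}
A proper environment satisfies $C_\tau$ iff it has a split that
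fits $\tau$.
\end{lemma}

The second lemma holds because a quantifier with threshold at most
$k$ cannot count beyond $k$.

\begin{lemma}\label{lem:decide}
Let $F_1,F_2$ be flat, with free variables among $x_1,\ldots,x_n$
and thresholds at most $k$. From a $k$-table $\tau$ one can compute
truth values $v_1,v_2$ such that $F_i$ has value $v_i$ in $e_i$
whenever $(e_1,e_2)$ fits $\tau$.
\end{lemma}

Call $\tau$ \emph{accepting} if $v_1$ and $v_2$ are both true.
Every split of a proper environment fits one of the finitely many
$k$-tables. In proper environments the two lemmas therefore give
\begin{equation}\label{eq:main}
  F_1 \spand F_2 \iff
  \bigvee_{\tau \text{ an accepting $k$-table}} C_\tau.
\end{equation}

\begin{example}
Let $A$ be the only predicate, and let $n=0$. A table has three
entries: $c_0$ for the elements outside $A$, and $c_1,c_2$ for
those whose $A$-fact goes to the first or the second half. Its star
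is $(\exists^{c_0}x.\lnot A(x)) \land (\exists^{c_1+c_2}x.A(x))$.
For $(\exists^{=1}x.A(x)) \spand (\exists^{\geq 2}x.A(x))$, the
accepting $2$-tables have $c_1=1$, $c_2=2^+$ and any $c_0$. The
disjunction of their stars is equivalent to
$\exists^{\geq 3}x.A(x)$.
\end{example}

A case distinction on the equalities between free variables turns
(\ref{eq:main}) into the elimination theorem.

\begin{theorem}[Kuncak and Rinard]\label{thm:main}
Given flat formulas $F_1,F_2$, one can compute a finite disjunction
of counting stars that is equivalent to $F_1 \spand F_2$ and has no
additional free variables. It is quantifier-free if $F_1$ and $F_2$
are.
\end{theorem}

In particular, elimination does not increase depth. Applying it to
innermost occurrences first, we can turn every formula of depth at
most one, with any nesting of $\spand$, into an equivalent flat
formula with no additional free variables.

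\subsection{Recovering the Original Rules}

The theorem is stated in \cite[Section 7.2]{KR} for two stars and
for a specific disjunction, generated by rewrite rules.
Theorem~\ref{thm:main} makes the rules unnecessary, but their
correctness also follows from Lemma~\ref{lem:star}.

Take two stars with the same free variables. If they disagree on
which variables are equal, their spatial conjunction is false.
Otherwise we may write them, as in \cite{KR}, in the form
$C_i \equiv E \land \Star(K_i,\gamma_i)$ for $i=1,2$. The rules act
on spatial conjuncts, which we can regard as tokens with no logical
meaning.
\begin{itemize}
\item If $\gamma_i(T)$ is $m$ or $m^+$, then side $i$ has $m$
  \emph{single} tokens of type $T$. In the case $m^+$ it also has
  one \emph{reusable} token of type $T$.
\item A \emph{step} combines a token of type $T_1$ from side 1 with
  a token of a disjoint type $T_2$ from side 2. It outputs a token
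  of type $T_1 \cup T_2$, which is reusable if both inputs are, and
  single otherwise. These are rules (1)--(4) of \cite{KR}.
\item A \emph{run} requires $K_1 \cap K_2=\emptyset$. It is a
  sequence of steps that uses each single input token exactly once,
  and makes each possible step between two reusable tokens exactly
  once. Rules (5) and (6) then discard the reusable input tokens.
\item The \emph{result} of the run is
  $E \land \Star(K_1 \cup K_2,\gamma)$. Here $\gamma(T)$ is the
  number of single output tokens of type $T$, with a plus if there
  is a reusable output token of that type.
\end{itemize}
A run is just a way of filling in a table, which gives the
following.

\begin{corollary}\label{cor:rules}
$C_1 \spand C_2$ is equivalent to the disjunction of the results of
all runs.
\end{corollary}

\section{Further Remarks}
\label{sec:remarks}

Two-variable logic with counting, $C^2$, consists of the formulas
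without $\spand$ that use only the variables $x$ and $y$. Role
logic $\RLtwo$ is a variable-free notation with effective
translations to and from $C^2$ \cite{KRrole}. In \cite{KR} it is
inferred from the elimination theorem that both logics stay
decidable when $\spand$ may join any formulas of depth one; the
claim for $C^2$ is repeated in \cite[Fact 5]{KRsol}. However, a
star with two free variables uses a third, bound variable, so it
need not be expressible in $C^2$. We consider the two cases in
turn.

\subsection{Decidability with One Free Variable}

\begin{corollary}\label{cor:dec}
Extend $C^2$ with $\spand$, requiring each outermost subformula of
the form $F_1 \spand F_2$ to have depth at most one and at most one
free variable. Every formula of this extension is effectively
equivalent to a formula of $C^2$. Its satisfiability and finite
satisfiability problems are decidable.
\end{corollary}

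\begin{proof}
By repeated use of Theorem~\ref{thm:main}, replace each such
subformula with a flat formula in which at most one of $x,y$, and
no other variable, is free. Rename all bound variables of the
replacement to one of $x,y$ that is not free in it. The result is
in $C^2$, for which satisfiability and finite satisfiability are
decidable \cite{GOR,PH}.
\end{proof}

The records and inverse records of \cite[Section 5]{KR} are
formulas of depth one about a single object. The corollary
therefore covers their concatenation, which is the intended
application.

\subsection{Undecidability with Two Free Variables}

\begin{proposition}\label{prop:undec}
Satisfiability and finite satisfiability are undecidable for $C^2$
extended with spatial conjunctions of flat formulas that may have
two free variables.
\end{proposition}

\begin{proof}
Consider the flat $C^2$ formula
\[
  G_f \ \equiv\ (\exists^{=1}x.\,A(x)) \land
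  (\exists y.\,A(y) \land f(x,y)) \land
  (\exists x.\,A(x) \land f(x,y)).
\]
Then $G_f \spand \true$ is equivalent to
$\exists z.\,A(z) \land f(x,z) \land f(z,y)$. In one direction,
take for $z$ the only element of $A$ in the first half. In the
other, let the first half consist of the facts $A(z)$, $f(x,z)$ and
$f(z,y)$. So, in the presence of $\forall x.A(x)$, the sentence
\[
  \forall x.\forall y.\ (G_f \spand \true) \Rightarrow f(x,y)
\]
says that $f$ is transitive. Reflexivity and symmetry need only two
variables. With a fresh predicate $A$ we can thus force any binary
predicates to be equivalence relations. Kiero\'nski and Otto
\cite{KO} proved that satisfiability and finite satisfiability of
two-variable first-order logic are undecidable when three binary
predicates must be interpreted as equivalence relations.
\end{proof}

The same argument applies to the extension of $\RLtwo$ in
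\cite[Section 7]{KR}. In the notation used there, $G_f$ is
$\card{=1}A \land (\card{\geq 1}(A \land f))' \land
\card{\geq 1}(A \land {\sim}f)$, in which no $\mathsf{card}$ occurs
inside another.

\section{Further Related Work}
\label{sec:related}

Theorem~\ref{thm:main} and Corollary~\ref{cor:rules} are due to
Kuncak and Rinard \cite{KR}, who take counting stars from
\cite{GOR}. Our cores and types are their general-case atomic type
formulas and extensions. Their completeness proof also looks at the
two types of each element, in order to choose which rules to apply,
and the last paragraph of our proof of Corollary~\ref{cor:rules}
follows it. Our change is to count these pairs of types from the
start.

That monadic formulas see only the truncated sizes of types is
folklore; see, for example, \cite{CFVZ}. Lemma~\ref{lem:decide} is
an easy case of this principle. Eliminating a quantified set by
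combining the size constraints on the regions that it separates
goes back to Skolem \cite{Sko} and Behmann \cite{Beh}, whose method
is reconstructed by Wernhard \cite{Wer}. Observation (\ref{eq:sum})
is a form of this idea. Since $\spand$ is a second-order
quantification \cite{KR,KRsol}, one could also treat the atoms
containing $x$ as unary predicates and appeal to Behmann. That
would leave the work to his elimination and normal form theorems,
neither of which is needed here.

Bednarczyk, Demri, Fervari and Mansutti \cite[Section 3.1]{BDFM}
eliminate a composition operator from graded modal logic on finite
forests. They first make the counted formulas mutually exclusive,
then express the composition in Presburger arithmetic, and then
show that its quantifiers can be eliminated using only threshold
constraints. In their setting each child of a node goes wholly to
one side, whereas here one element may contribute facts to both.
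For quantifier-free separation logic on heaps, Demri, Lozes and
Mansutti \cite{DLM} axiomatize the elimination of the spatial
connectives in favor of simple formulas that include bounds on the
size of the heap.

\section{Conclusions}
\label{sec:concl}

The spatial conjunction of two flat formulas can be computed by
listing the tables that make both true and adding up the entries of
each. The result stays within two-variable logic with counting when
there is at most one free variable. With two free variables,
spatial conjunction of depth one already expresses transitivity.

\appendix
\section{Appendix: Correctness of the Construction}

\paragraph{Lemma~\ref{lem:star}.}
\emph{A proper environment satisfies $C_\tau$ iff it has a split
that fits $\tau$.}

\begin{proof}
Let $e$ be proper and let $\tau=(K_1,K_2,M)$.

$(\Leftarrow)$ If a split of $e$ fits $\tau$, then $e$ has core
$K_1 \cup K_2$. The unnamed elements of type $T$ in $e$ form the
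disjoint union of the cells $(T_1,T_2)$ with $T_1 \uplus T_2=T$. So
$e \models C_\tau$ by (\ref{eq:sum}).

$(\Rightarrow)$ Let $e \models C_\tau$. By (\ref{eq:sum}), divide
the unnamed elements of each type $T$ into sets $D(T_1,T_2)$ with
counts $M(T_1,T_2)$, where $T_1 \uplus T_2=T$. Give $e_1$ the facts
denoted by the atoms in $K_1$ and, for each $d \in D(T_1,T_2)$, the
facts denoted by the atoms in $T_1$ when $x$ is $d$. These are all
facts of $e$. Give the remaining facts of $e$ to $e_2$.

Because $e$ is proper, a fact arises from at most one atom when $x$
ranges over unnamed elements. If that atom contains $x$, the fact
also determines the value of $x$, which is its only unnamed
element. Hence the core of $e_1$ is exactly $K_1$, and each
$d \in D(T_1,T_2)$ has type exactly $T_1$ in $e_1$. This leaves
core $K_2$ and type $T_2$ for $e_2$. The cells of the split are
thus the sets $D(T_1,T_2)$, and the split fits $\tau$.
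\end{proof}

\paragraph{Lemma~\ref{lem:decide}.}
\emph{Let $F_1,F_2$ be flat, with free variables among
$x_1,\ldots,x_n$ and thresholds at most $k$. From a $k$-table
$\tau$ one can compute truth values $v_1,v_2$ such that $F_i$ has
value $v_i$ in $e_i$ whenever $(e_1,e_2)$ fits $\tau$.}

\begin{proof}
After renaming bound variables, $F_i$ is a boolean combination of
quantifier-free formulas in $x_1,\ldots,x_n$ and of formulas
$\exists^{\geq j}x.P$ with $P$ quantifier-free and $j \leq k$. The
former are decided by $K_i$ and properness. For the latter, $K_i$
tells which named elements satisfy $P$ in $e_i$, and $K_i$ and
$T_i$ tell whether the elements of the cell $(T_1,T_2)$ do. Add the
number of named witnesses to the entries of the cells of witnesses.
If the sum has no plus, compare it with $j$. Otherwise one summand
is $k^+$, and $\exists^{\geq j}x.P$ is true.
\end{proof}

\paragraph{Theorem~\ref{thm:main}.}
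\emph{Given flat formulas $F_1,F_2$, one can compute a finite
disjunction of counting stars that is equivalent to
$F_1 \spand F_2$ and has no additional free variables. It is
quantifier-free if $F_1$ and $F_2$ are.}

\begin{proof}
Rename all bound variables to a fresh variable $x$. Let $k$ be the
largest threshold in $F_1$ and $F_2$, or $0$ if there is none.

Fix a partition of the free variables into classes, with
representatives $x_1,\ldots,x_n$, and let $E$ equate every other
free variable with its representative. Consider an environment $e$
in which two free variables are equal iff they are in the same
class. Splits keep the assignment, so we may replace the variables
in $F_1$ and $F_2$ by their representatives. Every split of $e$
fits a $k$-table. By Lemma~\ref{lem:decide},
$e \models F_1 \spand F_2$ iff some split of $e$ fits an accepting
$k$-table. By Lemma~\ref{lem:star}, this holds iff
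$e \models E \land C_\tau$ for some accepting $k$-table $\tau$.

Each $E \land C_\tau$ is false in environments with any other
pattern of equalities. So the disjunction of these stars, over all
partitions and their accepting $k$-tables, is equivalent to
$F_1 \spand F_2$. If $k=0$, then every count is $0^+$ and the stars
are quantifier-free.
\end{proof}

This completes the proof of the elimination theorem. The remaining
argument serves only to relate it to the rules of \cite{KR}.

\paragraph{Corollary~\ref{cor:rules}.}
\emph{$C_1 \spand C_2$ is equivalent to the disjunction of the
results of all runs.}

\begin{proof}
Both formulas are false unless the environment is proper and
satisfies $E$, so assume that it is and does. Given a run, let
$M(T_1,T_2)$ be the number of single tokens that it outputs from
inputs of types $T_1$ and $T_2$, with a plus iff both
$\gamma_1(T_1)$ and $\gamma_2(T_2)$ have one. The result of the run
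is $E \land C_\tau$ for the table $\tau=(K_1,K_2,M)$. By
Lemma~\ref{lem:star}, it suffices to show that a split $(e_1,e_2)$
fits the table of some run iff $e_1 \models C_1$ and
$e_2 \models C_2$.

Suppose that the split fits such a table. Then $e_1$ has core
$K_1$, and its unnamed elements of type $T_1$ have count
$\sum_{T_2}M(T_1,T_2)$. Each single token is used exactly once. So
this sum is $m$ if $\gamma_1(T_1)=m$, and its number is at least
$m$ if $\gamma_1(T_1)=m^+$. Thus $e_1 \models C_1$, and likewise
$e_2 \models C_2$.

Conversely, suppose that $e_i \models C_i$ for $i=1,2$. Then the
halves have cores $K_1$ and $K_2$, which are therefore disjoint.
Hand the single tokens of side $i$ and type $T$ to distinct unnamed
elements of type $T$ in $e_i$. If elements of this type remain,
there is a reusable token of type $T$ on that side; let them share
it. Every unnamed element now holds one token from each side, and
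their types are disjoint. Make one step for each element that holds
a single token, combining its two tokens, and then make all
possible steps between reusable tokens. This is a run. The number
in $M(T_1,T_2)$ counts the elements of the cell $(T_1,T_2)$ that
hold a single token. Any other element of the cell holds two
reusable tokens, in which case the entry has a plus. So the split
fits the table of this run.
\end{proof}

\end{document}
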